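\documentclass[10pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Int}{int}

\begin{document}
\title{THE AXIOMS OF DEPENDENCE FORCE SIMILARITY}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The axioms of M\'ori and Sz\'ekely require a dependence measure to be invariant under the similarities of a metric. We determine which other groups could have been chosen. Let the sample space be connected, locally connected and locally compact. A group of homeomorphisms preserves some continuous measure that characterizes independence if and only if it consists of similarities of a metric inducing the topology. If the group is also closed, all four axioms can be satisfied. If continuity is required without moment conditions, similarities must be replaced by isometries. In Hilbert spaces, not a single further bijection can be added to the similarities. In Banach spaces, under a uniformity condition, we find all possible groups containing the location and scale changes. Some of them are not groups of similarities of any continuous metric.
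\end{abstract}

\section{Introduction: Why similarity?}

Let $G$ be a group of transformations of a metrizable space $\M$, and let $S$ be a set of pairs of nondegenerate $\M$-valued random variables. Consider functions $\Delta:S\to[0,1]$ that depend only on the joint distribution. The axioms of M\'ori and Sz\'ekely \cite{ms19,ms20} can be written as follows.
\begin{itemize}
\item[(a)] $\Delta$ vanishes exactly on the independent pairs.
\item[(b)] $\Delta(fX,gY)=\Delta(X,Y)$ for all $f,g\in G$.
\item[(c)] $\Delta(X,Y)=1$ exactly when $Y=gX$ almost surely for some $g\in G$.
\item[(d)] $\Delta$ is continuous along weakly convergent sequences in $S$ with bounded second moments.
\end{itemize}
In their papers a metric $\delta$ is given in advance. It defines the moments, and $G$ consists of its \emph{similarities}, the maps that multiply all distances by one positive constant. Our similarities are always bijective.

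Axioms (a) and (d) have a clear statistical meaning: every dependence is detected, and empirical values converge to the population value. The group looks more like a matter of taste. R\'enyi \cite{renyi} asked for invariance under all Borel bijections, and Schweizer and Wolff \cite{sw} for invariance under monotone maps. M\'ori and Sz\'ekely supported their choice with two impossibility results \cite{ms19}, \cite[Theorem 1.1]{ms20}. A continuous measure cannot be invariant under all Borel bijections, and in dimension greater than one it cannot be invariant under all affine maps. Rank measures \cite{sw} and the affinely invariant distance correlation \cite{degr} avoid such difficulties by excluding atoms and singular covariance matrices, respectively.

The known constructions start from a metric. They include distance correlation \cite{srb,lyons}, the earth mover's correlation \cite{ms20}, and the transport correlations of Nies, Staudt and Munk \cite{nsm}. Here we go in the opposite direction: we start from an arbitrary dependence measure and produce a metric.

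Very little has to be assumed. Let $S_0$ be the set of pairs of nondegenerate variables with finitely many values. We use the following weaker axioms, neither of which mentions a metric.
\begin{itemize}
\item[(b*)] $\Delta(gX,gY)=\Delta(X,Y)$ for all $g\in G$.
\item[(d*)] $\Delta$ is continuous along weakly convergent sequences in $S$ whose values all lie in one compact set.
\end{itemize}
A bijection $g$ that satisfies the identity in (b*) is called a \emph{symmetry} of $\Delta$. A metric is \emph{compatible} if it induces the topology of $\M$.

\begin{theorem}\label{main}
Let $\M$ be a connected, locally connected, locally compact metrizable space with more than one point. For a group $G$ of homeomorphisms of $\M$ the following are equivalent.
\begin{itemize}
\item[\rm(i)] Some $\Delta$ on $S_0$ satisfies {\rm(a), (b*)} and {\rm(d*)}.
\item[\rm(ii)] There is a compatible metric $\delta$ for which every $g\in G$ is a similarity.
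\end{itemize}
If $\delta$ is as in {\rm(ii)} and $G$ is closed in the group of all homeomorphisms, then some $\Delta$ satisfies {\rm(a), (b), (c)} and {\rm(d)} on all nondegenerate pairs with finite first moments.
\end{theorem}

The theorem covers $\R^k$, all connected manifolds and all connected locally finite complexes. No smoothness or transitivity is assumed.

Sections \ref{three}--\ref{metric} prove that (i) implies (ii). Section \ref{back} contains the converse and some consequences, and Section \ref{banach} treats infinite dimensional spaces. The closest earlier metrization results that we know produce invariant metrics for proper and related actions \cite{amn,ancel}, or turn a single contracting map into a similarity \cite{janos}. In our problem a whole group, which may contain contractions with different fixed points, has to rescale one metric exactly, and the scale factors are not given.

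\section{How far can we go with three points?}\label{three}

In Sections \ref{three}--\ref{back} the space $\M$ is as in Theorem \ref{main}, and $d$ is an auxiliary compatible metric. Such a space is separable and $\sigma$-compact. Under locally uniform convergence its homeomorphisms form a separable metrizable topological group \cite{arens}.

\begin{definition}
A \emph{shape function} is a continuous function $t\ge0$ on the triples $(x,y,z)\in\M^3$ whose entries are not all equal, such that $t(x,y,z)=0$ if and only if $x=y$.
\end{definition}

Every $\Delta$ satisfying (a) and (d*) has a shape function. Write $\varepsilon_x$ for the unit mass at $x$, and put
\begin{equation}\label{pi}
\mu=\tfrac13(\varepsilon_x+\varepsilon_y+\varepsilon_z),\qquad
\pi=\mu\otimes\mu+\tfrac19(\varepsilon_x-\varepsilon_y)\otimes(\varepsilon_x-\varepsilon_y).
\end{equation}
Then $\pi$ is a probability measure, both of its marginals equal the nondegenerate law $\mu$, and it is a product measure exactly when $x=y$. Hence $t(x,y,z):=\Delta(\pi)$ is a shape function, and every symmetry of $\Delta$ preserves it.

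\begin{example}\label{perimeter}
For the law \eqref{pi} the earth mover's covariance of \cite{ms20} is $\frac29\delta(x,y)$, and the earth mover's variance is $\frac29$ times the perimeter of the triangle. So the shape function of the earth mover's correlation is
\[
t(x,y,z)=\frac{\delta(x,y)}{\delta(x,y)+\delta(y,z)+\delta(z,x)}\,.
\]
\end{example}

Fix a shape function $t$, and let $\Gamma$ be the closed group of all homeomorphisms that preserve it. We are going to show that $\Gamma$ acts by similarities of a compatible metric.

Call $(u,u')$ a \emph{limit pair} of a sequence $(g_n)$ in $\Gamma$ if there are points $u_n\to u$ with $g_nu_n\to u'$. The limit pairs form a closed subset of $\M\times\M$.

\begin{lemma}\label{pairs}
Let $(u,u')$ and $(z,z')$ be limit pairs of $(g_n)$ with $u\ne z$. Then $g_nv_n\to u'$ for every sequence $v_n\to u$.
\end{lemma}

\begin{proof}
Let $u_n$ and $z_n$ be as in the definition. If the claim fails, there is a relatively compact open set $W\ni u'$ with $g_nv_n\notin W$ along a subsequence. For large $n$, choose connected neighborhoods $C_n$ of $u$ that contain $u_n$ and $v_n$ and shrink to $u$. The connected set $g_nC_n$ meets $W$ and its complement, so $g_nw_n\in\partial W$ for some $w_n\in C_n$. Along a further subsequence $g_nw_n\to w'\in\partial W$. Since $w'\neq u'$,
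\[
0=t(u,u,z)=\lim t(u_n,w_n,z_n)=\lim t(g_nu_n,g_nw_n,g_nz_n)=t(u',w',z')>0,
\]
a contradiction.
\end{proof}

We say that $(g_n)$ \emph{collapses} if it tends to a constant map locally uniformly, and that it \emph{expands} if $(g_n^{-1})$ collapses. The next result is a form of the convergence property of Gehring and Martin \cite{gm}; see \cite{cd} for locally compact groups acting on compact spaces. The extra difficulty here is that $t$ says nothing about points escaping to infinity.

\begin{theorem}\label{tri}
Let $K$ be compact, and let $g_n\in\Gamma$ satisfy $g_nK\cap K\ne\emptyset$. Then a subsequence of $(g_n)$ converges in $\Gamma$, collapses, or expands.
\end{theorem}

\begin{proof}
In a second countable space every sequence of sets has a subsequence that converges in the sense of Kuratowski. Apply this to the graphs of the $g_n$. We may then assume that every limit pair of a subsequence is a limit pair of the whole sequence. The set $R$ of limit pairs is nonempty. Let $A$ and $B$ be its two projections.

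Suppose that $R=\{(x,x')\}$. Take a connected, relatively compact neighborhood $C$ of $x$, a point $u\in C\setminus\{x\}$, and a relatively compact open set $W\ni x'$. The points $g_nu$ leave every compact set, so $g_nC$ meets $\partial W$ for large $n$. This produces a second limit pair, a contradiction.

Thus, after passing to inverses if necessary, $A$ has at least two points. By Lemma \ref{pairs}, $R$ is the graph of a map $g:A\to B$, and $g_nv_n\to gu$ whenever $v_n\to u\in A$. In particular, each $u\in A$ has a neighborhood that all $g_n$ with large $n$ map into one compact set. This neighborhood lies in $A$, so $A$ is open.

If $B$ is a single point, then $A$ is closed because $R$ is. Hence $A=\M$ and $(g_n)$ collapses.

Otherwise Lemma \ref{pairs} also applies to the inverses. Let $u$ be in the closure of $A$. Take any $m_j,n_j\to\infty$ and put $h_j=g_{m_j}^{-1}g_{n_j}$. Then $h_ja\to a$ for all $a\in A$. Since limit pairs form a closed set, $(u,u)$ is a limit pair of $(h_j)$, and Lemma \ref{pairs} gives $h_ju\to u$. Consequently, if $V$ is a compact neighborhood of $u$, there is an $m$ with $g_m^{-1}g_nu\in V$ for all $n\ge m$. So $g_nu$ stays in the compact set $g_mV$, and $u\in A$.

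Thus $A=\M$, and in the same way $B=\M$. The map $g$ is a bijection, and $g_n\to g$, $g_n^{-1}\to g^{-1}$ along all convergent sequences of arguments. Therefore $g$ is a homeomorphism, the convergence is locally uniform, and $g\in\Gamma$.
\end{proof}

It follows that $\Gamma$ \emph{is locally compact}. Indeed, let $V,V'$ be disjoint compact neighborhoods of two points $x,z$. The set $\{g:gx\in V,\ gz\in V'\}$ is a closed neighborhood of the identity, and a sequence in it can neither collapse nor expand.

\begin{example}
If $g\in\Gamma$ has two fixed points, its powers form a relatively compact set. So none of the maps $x\mapsto x^3$, $(x_1,x_2)\mapsto(2x_1,x_2)$ and $(x_1,x_2)\mapsto(x_1+x_2,x_2)$ is a symmetry of any measure satisfying (a) and (d*) on $S_0$.
\end{example}

\section{The scale factor}\label{scale}

We find the scale factors before we have a metric to scale. The model is the Busemann character of an amenable hyperbolic group \cite{ccmt}, but our argument uses only Haar measure.

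\begin{theorem}\label{chi}
There is a continuous homomorphism $\chi:\Gamma\to(0,\infty)$ such that $\chi(g_n)\to0$ for every collapsing sequence $(g_n)$.
\end{theorem}

\begin{proof}
If no sequence collapses, take $\chi\equiv1$. Assume that one does. Then $\M$ is not compact.

\emph{Step 1. A contraction.} Let $L$ be a compact neighborhood of the constant limit. Some member $\gamma$ of the sequence satisfies
\[
\gamma L\subset\Int L .
\]
No subsequence of $(\gamma^n)$ expands, because $\gamma^{-n}L\supset L$. No subsequence $(\gamma^{n_j})$ converges: otherwise $\gamma^{n_{j+1}-n_j}$ would tend to the identity, although these maps send the nonempty set $\partial L$ into $\gamma L$. By Theorem \ref{tri} a subsequence collapses to a point $p$.

The decreasing sets $\gamma^nL$ therefore shrink to $p$, and $\gamma p=p\in\Int L$. Every compact set is mapped into $L$ by some power of $\gamma$. Hence $(\gamma^n)$ itself collapses, and every compact set lies in some $\gamma^{-n}L$. In particular, a compact subset of $\Gamma$ contains only finitely many powers of $\gamma$.

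\emph{Step 2. For every compact $K\subset\M$ there is a compact $Q\subset\Gamma$ such that}
\begin{equation}\label{dec}
\{g\in\Gamma:gp\in K\}=\bigcup_{k\in\mathbb Z}Q\gamma^k .
\end{equation}
Let $K'$ be a compact neighborhood of $K$. If $gp\in K$, there is a smallest integer $j$ with $g\gamma^jL\subset K'$. Then $q=g\gamma^j$ satisfies
\[
qp\in K,\qquad qL\subset K',\qquad q\gamma^{-1}L\not\subset K'.
\]
A sequence of such elements cannot expand, by the second condition, and it cannot collapse, by the other two. So the closure $Q$ of the set of these elements is compact, and \eqref{dec} holds.

In the next two steps we find a continuous homomorphism with $\chi(\gamma)<1$. Let $m$ be a right Haar measure on $\Gamma$.

\emph{Step 3. Suppose that $hp\ne p$ for some $h\in\Gamma$.} Define $\chi$ by $m(gE)=\chi(g)m(E)$. This is a continuous homomorphism. Let $K$ be a compact neighborhood of $\{p,hp\}$. For a large $N$, the maps $\gamma_1=\gamma^N$ and $\gamma_2=h\gamma^Nh^{-1}$ send $K$ onto disjoint subsets of $K$. Take $Q$ from \eqref{dec}, and a compact neighborhood $U$ of the identity with $Up\subset K$.

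The compact set $F=U\cup\gamma_1Q\cup\gamma_2Q$ maps $p$ into $K$, and $Q^{-1}F$ contains only finitely many powers of $\gamma$. Hence $F\subset\bigcup_{|k|\le c}Q\gamma^k$ for some integer $c$. By induction, every word $w$ of length $n$ in $\gamma_1,\gamma_2$ satisfies
\[
wU\subset\bigcup_{|k|\le c(n+1)}Q\gamma^k .
\]
The $2^n$ sets $wK$ are pairwise disjoint, and $wUp\subset wK$, so the sets $wU$ are pairwise disjoint too. Since $\chi(w)=\chi(\gamma)^{Nn}$, we get
\[
2^n\chi(\gamma)^{Nn}\,m(U)\le\big(2c(n+1)+1\big)\,m(Q)\qquad(n\ge1).
\]
This forces $\chi(\gamma)<1$.

\emph{Step 4. Suppose that $\Gamma$ fixes $p$.} Take a continuous $\varphi:\M\to[0,1]$ that has compact support and equals $1$ near $p$. For $x,y\ne p$ put
\[
\beta(x,y)=\int_\Gamma\big(\varphi(gx)-\varphi(gy)\big)\,dm(g).
\]
Let $F\subset\M\setminus\{p\}$ be compact. A sequence leaving all compact subsets of $\Gamma$ has a collapsing or an expanding subsequence, and the constant limit involved is $p$. Along this subsequence $\varphi\circ g$ is eventually identically $1$ or identically $0$ on $F$. So for $x,y\in F$ the integrand vanishes outside one compact subset of $\Gamma$. Thus $\beta$ is finite and continuous.

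Clearly $\beta(x,y)+\beta(y,z)=\beta(x,z)$, and right invariance gives $\beta(hx,hy)=\beta(x,y)$. Fix $z\notin\supp\varphi$. It follows that $\chi(h)=\exp(-\beta(hz,z))$ is a continuous homomorphism.

We claim that for large $n$, every $g$ with $\varphi(gz)>0$ satisfies $\varphi(g\gamma^nz)=1$. Otherwise there are counterexamples $g_j$, with $n_j\to\infty$, for which $g_jz$ tends to some $z'$. Lemma \ref{pairs}, applied to $(p,p)$ and $(z,z')$, gives $g_j\gamma^{n_j}z\to p$, a contradiction. So the integrand of $\beta(\gamma^nz,z)$ is nonnegative for large $n$, and it equals $1$ at the identity. Hence $\chi(\gamma)<1$.

\emph{Step 5.} Let $(g_n)$ collapse. By \eqref{dec}, $g_n=q_n\gamma^{k_n}$ with $q_n$ in a compact set. If $k_n\le k$ along a subsequence, then the sets $g_n\gamma^{-k}L\supset q_nL$ do not shrink to a point. So $k_n\to\infty$, and $\chi(g_n)\to0$.
\end{proof}

Along expanding sequences $\chi$ tends to infinity. Theorem \ref{tri} now gives three facts for every compact $K$.
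\begin{itemize}
\item[(S1)] For $0<a\le b$ the set $\{g:gK\cap K\ne\emptyset,\ a\le\chi(g)\le b\}$ is compact.
\item[(S2)] If $g_nK\cap K\ne\emptyset$ and $\chi(g_n)\to0$, then the $d$-diameter of $g_nK$ tends to $0$.
\item[(S3)] The union of the sets $gK$ with $gK\cap K\neq\emptyset$ and $\chi(g)\le1$ is relatively compact.
\end{itemize}

\section{The hidden metric}\label{metric}

\begin{theorem}\label{met}
There are a compatible metric $\delta$ and a number $\alpha>0$ such that
\begin{equation}\label{hom}
\delta(gx,gy)=\chi(g)^\alpha\,\delta(x,y)\qquad(g\in\Gamma,\ x,y\in\M).
\end{equation}
If $\chi\not\equiv1$, then $\delta$ is complete.
\end{theorem}

\begin{proof}
For a continuous $\varphi\ge0$ with compact support put
\[
\delta_\varphi(x,y)=\sup_{g\in\Gamma}\ \chi(g)^{-\alpha}\,|\varphi(gx)-\varphi(gy)| .
\]
This function is symmetric, satisfies the triangle inequality and \eqref{hom}, and is at least $|\varphi(x)-\varphi(y)|$. Call $\varphi$ \emph{good} if $\delta_\varphi$ is finite and continuous.

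It suffices to find an $\alpha$ for which the sets $\{\varphi>0\}$, with $\varphi$ good, form a base of the topology. For then we can select a countable base $\{\varphi_i>0\}$, and constants $c_i>0$ for which $\delta=\sum c_i\delta_{\varphi_i}$ converges locally uniformly. This $\delta$ is a compatible metric satisfying \eqref{hom}.

If $\chi\equiv1$, every $\varphi$ is good. Indeed, when $x,y$ range over a compact set, (S1) shows that only a compact set of elements $g$ contributes to the supremum. From now on let $\chi\not\equiv1$, and take $\gamma$, $L$ and $p$ from the previous proof.

\emph{Step 1. A rough distance.} Put
\[
r(x,y)=\inf\{\chi(g):x,y\in gL\}.
\]
This function is bounded on compact sets, and $r(gx,gy)=\chi(g)r(x,y)$. It need not vanish on the diagonal. There is a constant $C>1$ such that the following hold.
\begin{itemize}
\item[(R1)] If $x_n$ stays in a compact set and $r(x_n,y_n)\to0$, then $d(x_n,y_n)\to0$.
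\item[(R2)] $r(x,z)\le C\max\{r(x,y),r(y,z)\}$.
\item[(R3)] For every compact $K$ and $s>0$ there is an $\epsilon(s)>0$ such that, for $x,y,y'\in K$, the inequalities $r(x,y)<s$ and $d(y,y')<\epsilon(s)$ imply $r(x,y')<Cs$.
\end{itemize}
Property (R1) follows from (S2). By (S3) there is a $k\ge1$ such that $hL\subset\gamma^{-k}L$ whenever $hL$ meets $L$ and $\chi(h)\le1$. Thus, if $gL$ meets $hL$ and $\chi(h)\le\chi(g)$, both sets lie in $g\gamma^{-k}L$. This gives (R2) with $C=\chi(\gamma)^{-k}$.

For (R3), let $x,y\in gL$ with $\chi(g)<s$. Replacing $g$ by a suitable $g\gamma^{-j}$ with $j\ge0$, we may assume that $\chi(\gamma)s\le\chi(g)<s$. By (S1), the inverses of all such $g$ are uniformly equicontinuous on $K$. Since $\gamma^{-1}L$ is a neighborhood of $L$, we get $x,y'\in g\gamma^{-1}L$ if $\epsilon(s)$ is small enough. Then $r(x,y')<s/\chi(\gamma)\le Cs$.

\emph{Step 2. H\"older functions.} Define $\alpha$ by $C^{4\alpha}=2$. Let $K$ be a compact neighborhood of a point $x_0$. We construct a continuous $\varphi\ge0$, supported in $K$ and positive at $x_0$, such that for some constant $c$
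\begin{equation}\label{holder}
|\varphi(x)-\varphi(y)|\le c\,r(x,y)^{2\alpha}\qquad(x,y\in\M).
\end{equation}
Choose $\epsilon_n>0$ with $\epsilon_{n+1}\le\min\{\epsilon_n/3,\ \epsilon(C^{-2n-2}),\ \epsilon(C^{-2n-1})\}$. Put $E_0=K\times K$ and
\[
E_n=\{(x,y)\in K\times K:\ r(x,y)<C^{-2n}\ \text{ or }\ d(x,y)<\epsilon_n\}\qquad(n\ge1).
\]
The endpoints of a chain of three $E_{n+1}$-steps form a pair in $E_n$. This is clear if all three steps are short in the sense of $d$. Otherwise start from a step that is short in the sense of $r$, and attach the other two one at a time. By (R2) or (R3), each attachment multiplies the bound on $r$ by at most $C$.

The metrization lemma \cite[Chapter 6, Lemma 12]{kelley} states that for such a sequence of symmetric, reflexive relations there is a pseudometric $\varrho$ on $K$ with
\[
E_n\subset\{\varrho<2^{-n}\}\subset E_{n-1}\qquad(n\ge1).
\]
The first inclusion shows that $\varrho$ is continuous. The second one and (R1) show that it separates points. Hence $\varrho$ is a compatible metric on the compact set $K$.

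If $C^{-2n-2}\le r<C^{-2n}$ with $n\geq1$, then $\varrho<2^{-n}\le2r^{2\alpha}$. Since $\varrho$ is bounded, it is at most a constant multiple of $r^{2\alpha}$ on all of $K\times K$. Take $\eta>0$ so small that $\{\varrho(x_0,\cdot)\le\eta\}\subset\Int K$. Put $\varphi=(\eta-\varrho(x_0,\cdot))^+$ on $K$ and $\varphi=0$ elsewhere. By (R1), $r$ is bounded away from $0$ on $\supp\varphi\times(\M\setminus K)$. So \eqref{holder} holds for all pairs.

\emph{Step 3. These functions are good.} For $x,y$ in a fixed compact set, \eqref{holder} gives
\[
\chi(g)^{-\alpha}|\varphi(gx)-\varphi(gy)|\le c'\min\{\chi(g)^{\alpha},\chi(g)^{-\alpha}\}.
\]
So the terms with $\chi(g)\notin[a,1/a]$ tend to $0$ uniformly as $a\to0$. By (S1), the remaining nonzero terms come from a compact subset of $\Gamma$, and their supremum is continuous. Hence $\varphi$ is good, and $\delta$ exists.

Finally, small closed $\delta$-balls around $p$ are compact. Applying $\gamma^{-n}$ shows that all closed balls are compact, so $\delta$ is complete.
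\end{proof}

This proves that (i) implies (ii) in Theorem \ref{main}.

\section{Back to the earth mover's correlation}\label{back}

For the converse, let $\delta$ be as in (ii). Write $s(X)=\E\delta(X,X')$, where $X'$ is an independent copy of $X$. This is the earth mover's variance of \cite{ms20}. Let $\rho_*(X,Y)$ be the earth mover's distance between the joint law and the product of the marginals, computed with the metric
\begin{equation}\label{norm}
\frac{\delta(x,u)}{s(X)}+\frac{\delta(y,v)}{s(Y)}\,.
\end{equation}
This is the isometric transport correlation of \cite{nsm}. It depends only on the distances within the two supports, so it cannot recognize a prescribed group. We therefore add a factor:
\begin{gather*}
\Delta_G(X,Y)=\rho_*(X,Y)\,e^{-D(X,Y)},\\
D(X,Y)=\inf_{g\in G}\left\{\Big|\log\frac{s(gX)}{s(Y)}\Big|+\frac{\E\delta(gX,Y)}{s(Y)}\right\}.
\end{gather*}

\begin{proof}[End of the proof of Theorem \ref{main}]
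We first recall the properties of $\rho_*$ that we need; compare \cite{ms20,nsm}. Axioms (a) and (b) are immediate. Replacing $Y$ by an independent copy shows that $\rho_*\le1$. If $Y=gX$, then $\delta(gx,y)/s(Y)$ is $1$-Lipschitz for \eqref{norm}, with mean $0$ under the joint law and mean $1$ under the product. So in this case $\rho_*=1$.

The convergence in (d) implies convergence in the earth mover's distance. Hence the pairs can be coupled so that
\[
\tau_n=\frac{\E\delta(X_n,X)}{s(X)}+\frac{\E\delta(Y_n,Y)}{s(Y)}\to0 .
\]
In the metric \eqref{norm} the two joint laws are within $\tau_n$ of each other, and so are the two products. The ratios $s(X_n)/s(X)$ and $s(Y_n)/s(Y)$ are within $2\tau_n$ of $1$. Thus, with an absolute constant,
\begin{equation}\label{lip}
|\rho_*(X_n,Y_n)-\rho_*(X,Y)|=O(\tau_n).
\end{equation}
This gives (d) for $\rho_*$, and so (ii) implies (i).

The function $D$ also has the invariance (b). Along a sequence as above, the expression in braces is bounded when $g$ is the identity. Because of the logarithmic term, only similarities with ratio in a fixed compact subinterval of $(0,\infty)$ affect the infima. For these, the expression in braces converges uniformly in $g$. Hence $\Delta_G$ satisfies (a), (b) and (d), and $\Delta_G(X,gX)=1$.

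Now let $G$ be closed and $\Delta_G(X,Y)=1$. Then $D(X,Y)=0$. So there are $g_n\in G$ whose ratios tend to $s(Y)/s(X)$ and for which $g_nX\to Y$ almost surely. Since $X$ is nondegenerate, there are points $x\ne z$ such that $g_nx$ and $g_nz$ converge, and the two limits are distinct. No subsequence of $(g_n)$ can then collapse or expand. Apply Theorem \ref{tri} with the shape function of Example \ref{perimeter}. A subsequence tends to some $g\in G$, and $Y=gX$ almost surely.
\end{proof}

The group of all similarities of a compatible metric is closed. So in every connected, locally connected, locally compact metric space the four axioms can be satisfied, with the similarity in (c) defined on the whole space.

One may ask whether the moment condition in (d) is needed. Let (d$^+$) denote continuity along \emph{all} weakly convergent sequences in $S$. This is the usual qualitative form of robustness against outliers. It excludes every change of scale.

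\begin{theorem}\label{robust}
Let $G$ be a group of homeomorphisms of $\M$. Some $\Delta$ on $S_0$ satisfies {\rm(a), (b*)} and {\rm(d$^+$)} if and only if $G$ consists of isometries of a compatible metric.
\end{theorem}

\begin{proof}
If $G$ preserves $\delta$, use $\rho_*$ with the bounded metric $\min\{\delta,1\}$.

Conversely, take $\delta$ from Theorem \ref{met}, and suppose that $\chi(g)<1$ for some $g\in G$. Since $\delta$ is complete, $g^n$ tends pointwise to a fixed point $p$. For $0<\eta\le\frac13$ define $t_\eta$ as in \eqref{pi}, but with
\[
\mu=\tfrac{1-\eta}2(\varepsilon_x+\varepsilon_y)+\eta\,\varepsilon_z .
\]
Fix $x\ne y$ and $z\neq p$. As $n\to\infty$,
\[
t_\eta(x,y,g^{-n}z)=t_\eta(g^nx,g^ny,z)\to t_\eta(p,p,z)=0 .
\]
So there are points $z_\eta$ with $t_\eta(x,y,z_\eta)<\eta$. As $\eta\to0$, the corresponding laws converge weakly to a dependent law on $\{x,y\}^2$. This contradicts (a) and (d$^+$). Hence $\chi=1$ on $G$.
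\end{proof}

On $\R^k$ the hidden metric need not be Euclidean. For instance, the similarities of $|x_1-y_1|+|x_2-y_2|^{1/2}$ include all translations and all maps $(x_1,x_2)\mapsto(\lambda x_1,\lambda^2x_2)$ with $\lambda>0$. Nevertheless, a little invariance restricts the other symmetries severely.

\begin{corollary}\label{euclid}
Let $\M=\R^k$, let $\Delta$ satisfy {\rm(a)} and {\rm(d*)} on $S_0$, and let the homeomorphism $g$ be a symmetry of $\Delta$. If all translations are symmetries, then $g$ is affine. If all rotations are symmetries as well, then $g$ is a Euclidean similarity.
\end{corollary}

\begin{proof}
Take $\delta$ from Theorem \ref{met}. By completeness, an element with $\chi\neq1$ has a fixed point, so $\delta$ is translation invariant. Kivioja and Le Donne \cite{kl} proved the following: a bijective isometry between connected nilpotent Lie groups, each with a compatible left invariant metric, is a group isomorphism followed by a translation. Apply this to $g:(\R^k,\chi(g)^\alpha\delta)\to(\R^k,\delta)$ to get the first claim.

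For the second claim we may assume that $k\ge2$ and $g(0)=0$. The homomorphism $\chi$ is trivial on the compact rotation group. So small $\delta$-balls around $0$ are bounded and rotation invariant, and their closed convex hulls are Euclidean balls. The linear map $g$ sends one such ball onto another, so it is a similarity.
\end{proof}

\begin{remark}
Even the linear structure can be derived from the axioms. Suppose that in Theorem \ref{main}(i) any two-valued variable can be recoded arbitrarily, that is, $G$ is doubly transitive. A connected locally compact metric space with a doubly transitive similarity group is isometric to $\R^k$ with a power of the Euclidean metric (see \cite{niemiec}; the underlying classification goes back to \cite{tits}). So in suitable coordinates $\M=\R^k$, and $G$ consists of Euclidean similarities.
\end{remark}

\section{What remains true in Banach spaces?}\label{banach}

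Let $\M$ now be a nonzero real separable Banach space. Formula \eqref{pi} still defines a shape function $t$. In place of local compactness we use the following condition.

\begin{definition}
The measure $\Delta$ is \emph{uniform} if, for triples of diameter $1$, we have $t(x_n,y_n,z_n)\to0$ exactly when $\|x_n-y_n\|\to0$.
\end{definition}

The earth mover's correlation and $\rho_*$ are uniform by Example \ref{perimeter}. In the next theorem the transformations are not even assumed to be measurable.

\begin{theorem}\label{ban}
Let $G$ be a group of bijections of $\M$ that contains all maps $x\mapsto\lambda x+b$ with $\lambda>0$. Some uniform $\Delta$ on $S_0$ satisfies {\rm(a), (b*)} and {\rm(d*)} if and only if every $g\in G$ is a continuous affine map and the linear parts $A_g$ satisfy
\begin{equation}\label{cond}
\sup_{g\in G}\|A_g\|\,\|A_g^{-1}\|<\infty .
\end{equation}
In that case {\rm(a), (b)} and {\rm(d)} can be satisfied on all nondegenerate pairs with finite first moments.
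\end{theorem}

\begin{proof}
Suppose that the supremum in \eqref{cond} is $C<\infty$, and put
\[
\Delta(X,Y)=\sup_{f,g\in G}\rho_*(fX,gY).
\]
Then (b) holds. Applying $f$ and $g$ distorts the metric \eqref{norm} by a factor of at most $C$. Hence $\rho_*\le\Delta\le C\rho_*$, which gives (a) and uniformity. For the same reason \eqref{lip} holds uniformly in $f$ and $g$, which gives (d).

Conversely, let $\Delta$ be given. By uniformity and scale invariance, $t\to0$ along a sequence of triples exactly when the ratio of $\|x-y\|$ to the diameter tends to $0$. Since $G$ preserves $t$, there is a $\theta\in(0,1)$ such that for all $g\in G$
\begin{equation}\label{qs}
\|y-x\|\le\theta\|z-x\|\quad\Longrightarrow\quad\|gy-gx\|\le\tfrac12\|gz-gx\| .
\end{equation}
Fix $g$ and consider its stretch ratios $\sigma(x,y)=\|gx-gy\|/\|x-y\|$. Suppose that $\sigma(x,y)\le\theta^2\sigma(x,z)$, and put $u=y-x$, $v=z-x$. Composing $g$ with translations and a dilation gives an $f\in G$ with
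\[
f(0)=0,\qquad\|fu\|=\theta\|u\|,\qquad\|v\|\le\theta\|fv\| .
\]
Applying \eqref{qs} to the powers of $f$, we get $f^nu\to0$ and $\|f^nv\|\to\infty$. Then $0<t(0,u,v)=t(0,f^nu,f^nv)\to0$, which is impossible. So $\sigma(x,y)>\theta^2\sigma(x,z)$ always. Using this twice, we see that any two stretch ratios of $g$ differ by a factor of at most $\theta^{-4}$. In particular, $g$ is bi-Lipschitz.

It follows that $G_0=\{h\in G:\sup_x\|hx-x\|<\infty\}$ is a normal subgroup of $G$. The stretch ratios of $h\in G_0$ tend to $1$ on distant pairs, so they never exceed $\theta^{-4}$. The metric
\[
\sup_{h\in G_0}\|hx-hy\|
\]
is therefore finite and $G_0$-invariant. It is given by a norm, because $G_0$ contains the translations and is normalized by the dilations. By the Mazur--Ulam theorem \cite{mu}, bijective isometries of a real normed space are affine. An affine map with bounded displacement is a translation, so $G_0$ is the translation group.

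Normality now says that $g(x+v)-g(x)$ does not depend on $x$. Hence $g-g(0)$ is additive and Lipschitz, and so it is linear. The bound on the stretch ratios gives \eqref{cond}.
\end{proof}

In the Hilbert space setting of \cite{ms19} uniformity is automatic. We obtain the strongest possible form of \cite[Theorem 1.1]{ms20}.

\begin{corollary}\label{hilbert}
Let $\M$ be a real separable Hilbert space, and let $\Delta$ satisfy {\rm(a)} and {\rm(d*)} on $S_0$. If every similarity is a symmetry of $\Delta$, then no other bijection is.
\end{corollary}

\begin{proof}
Triples of diameter $1$ can be moved by isometries into one compact set, so $\Delta$ is uniform. Apply Theorem \ref{ban} to the group of all symmetries. If $A$ is the linear part of a symmetry, the polar decomposition shows that $P=(A^*A)^{1/2}$ is a symmetry too. The numbers $\|P^n\|\,\|P^{-n}\|=(\|P\|\,\|P^{-1}\|)^n$ are bounded, so $P$ is a multiple of the identity.
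\end{proof}

Condition \eqref{cond} says that $G$ consists of similarities up to a bounded error. The error cannot always be removed by changing the metric, so local compactness cannot be dropped from Theorem \ref{main}. The obstruction is a quasimorphism that is not close to a homomorphism; compare the Busemann quasicharacters of \cite{ccmt}.

\begin{example}\label{quasi}
Let $\Lambda=\langle a,b\mid a^2=b^3=1\rangle$. Every element is a unique word in which $a$ alternates with $b^{\pm1}$. Let $\psi$ be the sum of the exponents of $b$ in this word; this is the classical Rademacher function. When two words are multiplied, cancellations leave the sum unchanged, and at most one replacement $b^{\pm2}=b^{\mp1}$ occurs. Hence $|\psi(gh)-\psi(g)-\psi(h)|\le3$.

Let $\Lambda$ act linearly on the Hilbert space $\ell^2(\Lambda)$, with standard basis $(e_h)$, by
\[
T_ge_h=\exp\big(\psi(gh)-\psi(h)\big)\,e_{gh}.
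\]
All stretch ratios of $T_g$ lie between $\exp(\psi(g)-3)$ and $\exp(\psi(g)+3)$. Apply Theorem \ref{ban} to the maps $x\mapsto\lambda T_gx+v$. It gives a measure that satisfies (a) and (d) and is invariant under every $T_g$.

Suppose that the $T_g$ were similarities of a continuous metric $\delta$. Since $T_a$ and $T_b$ have finite order, they would be isometries, and then so would every $T_g$. But $g=ab^{-1}$ has $\psi(g^n)=-n$, so $T_g^nx\to0$ for every $x$. This contradicts $\delta(T_g^nx,0)=\delta(x,0)>0$ for $x\ne0$.
\end{example}

\section{Conclusion}

On connected, locally connected, locally compact spaces, the homeomorphisms preserving a continuous measure that characterizes independence are always similarities of some compatible metric. Conversely, every closed group of similarities admits a measure satisfying all four axioms (Theorem \ref{main}). The moment condition in the continuity axiom is the price of scale invariance (Theorem \ref{robust}). In Hilbert spaces the group chosen by M\'ori and Sz\'ekely is maximal among all groups of bijections (Corollary \ref{hilbert}).

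These results concern measures that are defined and continuous at discrete distributions. They do not restrict measures defined only for continuous marginals. Beyond locally compact spaces, we have treated only uniform, location and scale invariant measures on Banach spaces. We do not know a characterization for arbitrary metric spaces. By Example \ref{quasi}, it would have to allow similarities up to a bounded error.

\end{document}
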